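# On the Limits of Finding Sentences of Minimal Quantifier Rank: A Tight Lower Bound for Data Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rocha, Martins and Ferreira gave polynomial-time algorithms that find a first-order sentence of minimal quantifier rank consistent with a sample of successor strings, or with a sample of equivalence structures. We show that there is no such algorithm for data strings, which carry both a successor relation and an equivalence relation. For some pairs of data strings of length $n$, every distinguishing sentence whose rank is within a factor $2-\varepsilon$ of the minimum has $n^{\Omega(\varepsilon\log n)}$ quantifiers. This bound is unconditional, and Hintikka formulas match it up to the constant in the exponent. Under the Exponential Time Hypothesis, even the value of the minimal rank cannot be computed in time $n^{o(\log n)}$. In contrast, we give a polynomial-time algorithm for all structures with constants, unary predicates, and binary relations that are partial injections. One non-injective function, added to the successor, is enough for the lower bounds.

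## 1 Introduction

In this paper, we study how much structure a string may carry before it becomes infeasible to describe a sample by a sentence of minimal quantifier rank. In many sequences, the symbols are identifiers whose names are irrelevant, and only their repetitions matter. Such sequences are called data strings, or data words [3]. Table 1 shows a sample.

*Table 1*

| String | Class |
|---|---|
| $abac$ | positive |
| $abca$ | negative |
| $bcdc$ | positive |
| $aabb$ | negative |

Let $x\sim y$ mean that positions $x$ and $y$ carry the same symbol. The following sentence holds exactly in the positive strings of the table:
$$\exists x\exists y\exists z\,(Succ(x,y)\wedge Succ(y,z)\wedge x\sim z).$$

Kaiser [11] used Hintikka formulas to find a sentence of minimal quantifier rank consistent with a sample of arbitrary structures, in exponential time. Rocha, Martins and Ferreira obtained polynomial time for successor strings with named letters [16], building on the analysis of the Ehrenfeucht–Fraïssé (EF) game by Montanari, Policriti and Vitacolonna [13]. They did the same for monadic structures, equivalence structures, and disjoint unions of linear orders [17]. A data string combines two of these tractable classes, so it is a natural next case.

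We show that this case is intractable. On data strings, Hintikka formulas solve the problem in time $n^{O(\log n)}$, and Theorem 1 shows that the output alone can require size $n^{\Omega(\log n)}$. This holds for one positive and one negative string, even if the rank may be almost twice the minimum. A more compact output format is unlikely to help. By Theorem 2, the minimal rank cannot be computed in time $n^{o(\log n)}$ under the Exponential Time Hypothesis (ETH). It also has no polynomial-time constant-factor approximation unless $\mathrm{FPT}=\mathrm{W}[1]$.

We also show that the result of [16] extends to every structure with constants, unary predicates, and binary relations that are partial injections (Theorem 4). This includes pictures with horizontal and vertical successors, trees with first-child and next-sibling relations, and RNA strings with arbitrary base pairings. In particular, data strings are tractable if each position points to the *next* occurrence of its symbol. If it points to the *first* occurrence, our lower bounds apply.

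Several lower bounds are close to ours. Fagin, Lenchner, Vyas and Williams [8] gave explicit graph properties of rank $k$ that need $2^{\Omega(k^2)}$ quantifiers. Their bound is the number of vertices of one graph in their sample, so it is compatible with a polynomial-time algorithm. Vinall-Smeeth [18] proved an exponential lower bound for separating two $k$-ary structures with $k$ variables. We restrict the rank instead, allow any number of variables, and work with strings. Pezzoli [15] proved that EF games on arbitrary structures are PSPACE-complete, whereas games on data strings are decided within logarithmically many rounds. We know of no earlier superpolynomial size bound for sentences of minimal rank consistent with a sample of strings.

Section 2 gives the definitions and relates the number of quantifiers to restricted strategies of the Spoiler. Section 3 encodes graphs as data strings. Section 4 proves the lower bounds, Section 5 presents the algorithm, and Section 6 concludes.

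## 2 Data Strings and EF Games

Structures are finite and nonempty. Vocabularies consist of constants and of unary and binary relation symbols. Logarithms have base 2. A *sample* $S=(P,N)$ is a pair of finite sets of structures over one vocabulary, and $|S|$ is the length of its encoding. A sentence is *consistent* with $S$ if it is true throughout $P$ and false throughout $N$. It *distinguishes* two structures if it is true in exactly one of them.

We write $\mathcal G_r(u,v)$ for the EF game with $r$ rounds. By Ehrenfeucht's theorem [7], the Spoiler has a winning strategy in it if and only if a sentence of rank at most $r$ distinguishes $u$ and $v$. Following [16], $EFsim(u,v)$ denotes the least such $r$.

**Definition 1 (Data Strings).** A *data string* of length $n$ is a structure $(\{1,\dots,n\},Succ,\sim,min,max)$, where $Succ$ is the successor relation, $\sim$ is an equivalence relation, $min=1$ and $max=n$. Its *pointer presentation* replaces $\sim$ by $First$, where $First(p,q)$ means that $q$ is the least position equivalent to $p$.

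Since $x\sim y$ is equivalent to $\exists z(First(x,z)\wedge First(y,z))$, translating a formula to the pointer presentation adds at most one to its rank. For $i\geq1$, repeated halving expresses $y=x+i$ with rank $\lceil\log i\rceil$ and size $O(i)$.

**Proposition 1.** *In either presentation, two distinct data strings of length at most $n$ are distinguished by a sentence of rank at most $\lceil\log n\rceil+2$. For a sample $S$ of data strings with $P\cap N=\emptyset$, a consistent sentence of minimal rank can be found in time $|S|^{O(\log|S|)}$.*

*Proof.* If the lengths differ, use a sentence $max=min+i$. Otherwise, use a sentence $\exists x\exists y(x=min+i\wedge y=min+i'\wedge x\sim y)$, or its analogue with $First$. Hintikka formulas of rank $r\geq 1$ can be built and evaluated in time $|S|^{O(r)}$. Try $r=0,1,\dots$ until the disjunction of the Hintikka formulas of the positive strings is consistent. ∎

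The next lemma is a variant of the games of Immerman [9] and of Adler and Immerman [1], in a form suited to a probabilistic argument.

**Definition 2 (Blind Strategies).** A strategy of the Spoiler is *blind* if the structure in which he plays is fixed in advance for each round, and each move depends only on the elements previously chosen in that structure, by either player.

**Lemma 1.** *Suppose that a sentence of rank at most $R$ with $Q\geq1$ quantifiers distinguishes $u$ and $v$. Then there are at most $2^RQ$ blind strategies in $\mathcal G_R(u,v)$ such that every deterministic strategy of the Duplicator loses against one of them.*

*Proof.* Write $\forall$ as $\neg\exists\neg$, and let quantifiers at depth $j$ bind $x_j$. For each occurrence of a subformula $\exists x_j\psi$ and each of the two structures, fix a function that maps values of $x_1,\dots,x_{j-1}$ to an element, which is a witness whenever one exists.

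An occurrence at depth $d$ and a sequence of $d$ sides define a blind strategy. In round $j\leq d$, the Spoiler applies, on the prescribed side, the function of the depth-$j$ quantifier on the branch leading to that occurrence. Afterwards he plays a fixed element. There are at most $2^RQ$ such strategies.

Fix a strategy of the Duplicator. We construct a play while maintaining a subformula on which the two sides disagree, starting with the sentence itself. This subformula is a boolean combination of atoms and existential formulas. If the sides disagree on one of these atoms, the Spoiler has won. Otherwise, they disagree on some $\exists x_j\psi$. He plays the fixed witness on the side where it holds, and after any answer the sides disagree on $\psi$.

The process ends with an atom. The last occurrence used and the sequence of sides define a blind strategy that reproduces this play. If no occurrence was used, every strategy wins. ∎

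## 3 Generic Lifts and Their Encodings

In this section, we construct graphs in which the Duplicator has many answers, and we turn them into data strings. A *template* is a directed graph with no loops and no pair of opposite arcs. We call its vertices *nodes*.

**Definition 3 (Generic Lifts).** An *$h$-generic lift* of a template is a directed graph $G$ in which each vertex $x$ lies *over* a node $[x]$, such that:

- **(L1)** If $x\to y$ in $G$, then $[x]\to[y]$.
- **(L2)** Let $X$ be a set of at most $h$ vertices, $s$ a node, and $In,Out\subseteq X$. Suppose that $[y]\to s$ for all $y\in In$ and $s\to[y]$ for all $y\in Out$. Then some vertex $x\notin X$ over $s$ has exactly the in-neighbours $In$ and the out-neighbours $Out$ within $X$.

**Lemma 2.** *For $h\geq1$, an $h$-generic lift of a template with $M$ nodes can be constructed in time $(M2^h)^{O(1)}$.*

*Proof.* We use the extension property of Paley graphs [2, 4]; see also [5]. Let $q\equiv1\pmod4$ be a prime power with $q>g^24^g$. In the Paley graph of order $q$, for every set $W$ of at most $g$ vertices and every $W'\subseteq W$, some vertex outside $W$ has exactly the neighbours $W'$ in $W$.

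Take $g=h+\lceil\log M\rceil$, and let $q$ be the least power of 5 above $g^24^g$. Fix a set $Z$ of $\lceil\log M\rceil$ vertices and a surjection from the subsets of $Z$ onto the nodes. The vertices of $G$ are those outside $Z$, and $[x]$ is the image of the neighbourhood of $x$ in $Z$. Put $x\to y$ when $[x]\to[y]$ and $x,y$ are adjacent in the Paley graph. Then (L1) is immediate, and (L2) follows by taking $W=X\cup Z$. ∎

Now let $G$ be a lift in which some vertices have a label in $\{0,1\}^k$, where $k\geq1$. We use the vertices as symbols. A *free* symbol is a new symbol that is used only once. We form three kinds of *blocks*:

- a vertex block $x$ for each vertex $x$;
- an arc block $xy$ for each arc $x\to y$;
- a label block $xc_1\dots c_kx$ for each labelled vertex $x$, where $c_i=x$ if bit $i$ of the label is 1, and $c_i$ is free otherwise.

**Definition 4 (Encodings).** An *$R$-encoding* of $G$ is a data string that lists every block once, vertex blocks first, with a run of at least $L=(R+3)2^{R+1}+k$ free symbols before, between and after the blocks.

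**Example 1.** Suppose that $x\to y$ and that $y$ has label $01$. The resulting blocks appear as $\cdots x\cdots y\cdots xy\cdots y{*}yy\cdots$, where $*$ is a free symbol and the dots are long runs of free symbols.

Arcs and labels can be read with small rank. Let $Rep(x):=\exists z(z\neq x\wedge z\sim x)$ and
$$E(x,y):=Rep(x)\wedge Rep(y)\wedge x\not\sim y\wedge\exists z\exists z'(Succ(z,z')\wedge z\sim x\wedge z'\sim y).$$
Two different vertices occupy adjacent positions only in an arc block. Hence $E(p,q)$ holds exactly when $p$ carries the tail and $q$ the head of an arc. This formula has rank 2.

For $a\in\{0,1\}^k$, let $\eta_i(z):=\exists z'(z'=z+i\wedge z'\sim z)$ and
$$\Lambda_a(x):=\exists z\Big(z\sim x\wedge\eta_{k+1}(z)\wedge\bigwedge_{a_i=1}\eta_i(z)\wedge\bigwedge_{a_i=0}\neg\eta_i(z)\Big).$$
Two equivalent positions at distance $k+1$ must be the ends of a label block. Hence $\Lambda_a(p)$ holds exactly when $p$ carries a vertex labelled $a$. This formula has rank $2+\lceil\log(k+1)\rceil$.

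Conversely, a move in an encoding involves at most two vertices. To state this, we define the *block game* on $G$ and $G'$. The Duplicator maintains a partial isomorphism $\pi$, initially empty, that preserves labels and their absence. Vertices in its domain or range are *covered*, and each has a *partner*. In each round, the Spoiler presents, in one of the graphs, either nothing, one vertex, or both ends of an arc. The Duplicator must extend $\pi$ to cover them. She wins if she does so in every round.

A position $p$ of an $R$-encoding is within distance $2^R$ of at most one block. Let $V(p)$ be the set of vertices in that block, or $\emptyset$ if there is no such block.

**Lemma 3.** *Let $u,v$ be $R$-encodings of $G,G'$. Every strategy of the Duplicator in the $R$-round block game yields a strategy in $\mathcal G_R(u,v)$ that treats a move $p$ as the presentation of $V(p)$, and that wins whenever the resulting play of the block game is won.*

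*Proof.* We adapt the usual halving strategy for successor structures. The Duplicator keeps a set of pairs of positions, called *anchors*, which includes the constants and all pairs played. A block is *linked* if its vertices are covered and each of its positions forms an anchor with the corresponding position of the partner block. With $t$ rounds left, she maintains two conditions.

- **(A1)** For anchors $(p,p')$ and $(q,q')$, either $p-q=p'-q'$, or both differences exceed $2^t$ in absolute value.
- **(A2)** In both strings, every block within distance $2^t$ of an anchor is linked.

Both hold initially. Suppose, by symmetry, that the Spoiler plays $p$ in $u$. She first extends $\pi$ to $V(p)$.

If $p$ is within distance $2^{t-1}$ of an unlinked block, she links that block. Its partner block is also unlinked, so by (A2) both were at distance greater than $2^t$ from all anchors. Since distinct blocks are far apart, (A1) and (A2) still hold for $t$. There are now two cases.

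1. Some anchor $(q,q')$ has $|p-q|\leq2^{t-1}$. She answers $p'=q'+p-q$, which is a position of $v$ by (A1) for the constants.
2. Otherwise, $p$ is at distance greater than $2^{t-1}$ from all anchors and blocks. She answers with a position $p'$ that has the same property. The initial free run contains one, since at most $(R+1)(2^R+1)<L$ of its positions are excluded.

In both cases, the triangle inequality gives (A1) and (A2) for $t-1$.

At the end, (A1) shows that equality and $Succ$ are preserved. By (A2) and (A1), an anchor that meets a block pairs corresponding positions of partner blocks. Thus a position carrying $x$ is paired with one carrying $\pi(x)$, vertex blocks are paired with vertex blocks, and free positions with free positions. So $\sim$ is preserved. So is $First$, because $First(p,q)$ holds exactly when $p\sim q$ and $q$ is free or a vertex block. ∎

## 4 The Lower Bounds

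First, we construct two strings for which a fast win requires the Spoiler to react, in many rounds, to the Duplicator's latest answer. A blind strategy can only guess that answer.

Fix $k\geq6$ and let $m=2^k$. We call the $m$ elements of $\{0,1\}^k$ *indices*. The template $D$ has a node $(i,a,b)$ for each *layer* $i\in\{0,\dots,k\}$ and all indices $a,b$. A node $(i,a,a)$ is *pure*, with index $a$. For $i\geq1$, the node $(i,a,b)$ has an arc to every node of layer $i-1$ except
$$(i-1,a,a)\quad\text{and}\quad(i-1,b,b).$$
There are no other arcs. Fix an index $o$, and let $D'$ be $D$ without the node $(k,o,o)$.

Let $G,G'$ be the $4k$-generic lifts of $D,D'$ given by Lemma 2. A vertex over $(0,a,a)$ has label $a$, and all other vertices are unlabelled. Let $u_k,v_k$ be $2k$-encodings of $G,G'$. They can be chosen with length $2^{O(k)}$, and they are $R$-encodings for every $R\leq2k$.

**Lemma 4.** *In either presentation, $EFsim(u_k,v_k)\leq k+4+\lceil\log(k+1)\rceil$.*

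*Proof.* Define
$$\theta^0_a(x):=\Lambda_a(x),\qquad\theta^i_a(x):=\bigwedge_{b\neq a}\exists y\,(E(x,y)\wedge\theta^{i-1}_b(y)).$$
By (L1) and (L2), a vertex has an out-neighbour over $(i-1,b,b)$ exactly when its node has an arc to that node. The only node with such an arc for every $b\neq a$ is $(i,a,a)$. By induction, $\theta^i_a$ defines the positions that carry a vertex over $(i,a,a)$. Therefore $\exists x\,\theta^k_o(x)$ is true in $u_k$ and false in $v_k$. Its rank is $k+3+\lceil\log(k+1)\rceil$, and the pointer presentation adds at most one. ∎

Next, we give a randomized strategy for the Duplicator in the block game with $R\leq2k$ rounds. Partners will always lie in the same layer. A covered vertex, and also its pair, is *faithful* if it lies over the same node as its partner.

She treats the uncovered presented vertices in increasing order of layer. Let $x$ be the current one, in layer $i$. A node in layer $i$ of the other template is *suitable* if it has an arc to the node of the partner of each covered out-neighbour of $x$, and an arc from the node of the partner of each covered in-neighbour of $x$. Fewer than $4k$ vertices are covered on each side. So (L2) provides a partner for $x$ over any suitable node, preserving arcs and non-arcs.

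An index is *fresh* if no covered vertex of the other graph lies over a pure node with that index. She chooses the node by the first applicable rule:

1. If $[x]$ is suitable, she uses it.
2. If $[x]=(i,a,a)$ and all covered out-neighbours of $x$ are faithful, she draws a fresh index $b\neq a$ uniformly at random and uses $(i,a,b)$.
3. She uses $(i,b,b')$, for two distinct fresh indices $b,b'$.

In rule 2 there are at least $m-4k\geq m/2$ choices. The nodes used in rules 2 and 3 are not pure, so they belong to both templates and receive arcs from the whole layer above. They also have the required outgoing arcs. This follows from freshness and, in rule 2, from the fact that no out-neighbour of $x$ lies over $(i-1,a,a)$. Hence these nodes are suitable.

Let the *frontier* $f$ be the least layer containing an unfaithful pair, or $k+1$ if there is none. Labels are preserved while $f>0$. If $f$ reaches 0, she gives up and draws no more indices. A round is a *descent* if it decreases $f$.

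**Lemma 5.** *A descent decreases the frontier by exactly one, through an application of rule 2. Let $b$ be the index drawn in that application. If the next round is also a descent, then in that round the Spoiler plays on the same side and presents a vertex over a pure node with index $b$.*

*Proof.* Suppose that $x$ is treated while its layer $i$ is below $f$. Its covered out-neighbours are faithful. If $i\leq f-2$, its covered in-neighbours are faithful too, and $[x]$ belongs to both templates because $i<k$. Then $[x]$ is suitable. If $i=f-1$ and $[x]$ is not pure, then $[x]$ is again suitable.

Thus the frontier decreases only when rule 2 is applied in layer $f-1$. A vertex treated later in the same round lies one layer higher. This proves the first assertion. It also shows that the new frontier layer, which we now call $f$, contains exactly one unfaithful pair. This pair consists of the presented vertex $x$, over some $(f,a,a)$, and its partner $x'$, over $(f,a,b)$.

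Suppose that a vertex $y$ decreases the frontier in the next round. It lies in layer $f-1$, so $[y]$ belongs to both templates. The node $[y]$ can then be unsuitable only because of an unfaithful in-neighbour of $y$. Lower layers are treated first, so this in-neighbour is $x$ or $x'$.

Every out-neighbour of $(f,a,b)$ is an out-neighbour of $(f,a,a)$, so $x'$ cannot be the cause. The only out-neighbour of $(f,a,a)$ that $(f,a,b)$ lacks is $(f-1,b,b)$. Hence $y$ is on the side of $x$ and lies over $(f-1,b,b)$. ∎

Lemma 3 turns this strategy into a randomized strategy on the strings. The Spoiler needs $k+1$ descents to beat it, so $EFsim(u_k,v_k)>k$.

**Lemma 6.** *Let $k<R\leq2k$. In either presentation, every sentence of rank at most $R$ that distinguishes $u_k$ and $v_k$ has at least $4^{-R}(m/8)^{2k+1-R}$ quantifiers.*

*Proof.* Fix a blind strategy, and let $p_j$ be its move in round $j$. For $j<R$, let $B_j$ be the following event: rounds $j$ and $j+1$ are played on the same side, and in round $j$ the Duplicator draws an index $b$ such that $V(p_{j+1})$ contains a vertex over a pure node with index $b$.

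If the two rounds are played on the same side, her answer in round $j$ lies in the other string. By blindness, both $p_j$ and $p_{j+1}$ are then determined by the first $j-1$ rounds. The set $V(p_{j+1})$ specifies at most two indices. She makes at most two draws in round $j$, each from at least $m/2$ indices. So $B_j$ is determined by the history of the first $j$ rounds, including the draws, and its probability is at most $8/m$ given any history of the first $j-1$ rounds. Consequently, for every $J\subseteq\{1,\dots,R-1\}$,
$$\Pr\Big[\bigcap_{j\in J}B_j\Big]\leq(8/m)^{|J|}.$$

A play won by the Spoiler contains $k+1$ descents. The other $R-k-1$ rounds split them into at most $R-k$ runs. Hence at least $2k+1-R$ descents are immediately followed by another descent. By Lemma 5, $B_j$ occurs for each such round $j$. A union bound over $J$ shows that the blind strategy wins with probability at most $2^R(8/m)^{2k+1-R}$.

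The randomized strategy is a distribution over deterministic strategies. If the sentence has $Q$ quantifiers, Lemma 1 therefore gives
$$1\leq2^RQ\cdot2^R(8/m)^{2k+1-R}.\qquad∎$$

**Theorem 1.** *There is a constant $c>0$ with the following property. For every $\varepsilon\in(0,1]$ and all sufficiently large $n$, there are distinct data strings $u,v$ of length $n$ such that every sentence of rank at most $(2-\varepsilon)EFsim(u,v)$ that distinguishes them has at least $n^{c\varepsilon\log n}$ quantifiers. The same holds in the pointer presentation.*

*Proof.* Choose $C$ such that $u_k$ and $v_k$ can be built with length at most $2^{Ck}$. Let $k=\lfloor(\log n)/C\rfloor$, and extend the final free runs so that both strings have length $n$. For large $n$, Lemma 4 shows that the rank $R$ of the sentence satisfies $k<R\leq(2-\varepsilon/2)k$. By Lemma 6, the number of quantifiers is at least
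$$2^{(k-3)\varepsilon k/2-4k}\geq2^{\varepsilon k^2/4}\geq n^{c\varepsilon\log n},$$
where $c=1/(16C^2)$. ∎

Now, we show that the rank itself is hard to compute. Let $\mathcal F$ be a family of sets with union $U$. Let $\kappa$ be the least number of them that cover $U$, and assume $\kappa\geq2$.

**Lemma 7.** *Given $\mathcal F$ and $R\geq1$, one can construct distinct data strings $u,v$ in time $((|\mathcal F|+|U|)2^R)^{O(1)}$ such that, in either presentation, $EFsim(u,v)\geq\min(\kappa,R+1)$, and $EFsim(u,v)\leq\kappa+4$ if $\kappa\leq R$.*

*Proof.* The first template has a node for each set in $\mathcal F\cup\{\emptyset\}$ and for each element of $U$, with an arc $F\to e$ whenever $e\notin F$. The second template is defined in the same way, with an extra element $\bot$ that belongs to no set. Let $u,v$ be $R$-encodings, of different lengths, of unlabelled $2R$-generic lifts of these templates.

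Consider the block game with $\min(\kappa-1,R)$ rounds. Each round covers at most one new set vertex on each side. The Duplicator answers a set vertex over the node $\emptyset$. She answers an element vertex over an element that belongs to none of the sets below the covered set vertices of the answering graph. Such an element exists because there are fewer than $\kappa$ of these sets. By (L2) she wins, and Lemma 3 gives the lower bound.

If $\kappa\leq R$, consider the sentence
$$\exists x_1\dots\exists x_\kappa\Big(\bigwedge_i\exists y\,E(x_i,y)\wedge\neg\exists y\bigwedge_iE(x_i,y)\Big).$$
In $u$, vertices over the sets of a minimum cover satisfy it; each has an out-neighbour because $\kappa\geq2$. In $v$, any $\kappa$ set vertices have a common out-neighbour over $\bot$, so the sentence is false. Its rank is $\kappa+3$, or at most $\kappa+4$ with pointers. ∎

ETH [10] implies that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$. We also use the following theorem [6, 12]. Unless $\mathrm{FPT}=\mathrm W[1]$, there is no constant $C$ and computable function $g$ such that $\kappa\leq\ell$ can be distinguished from $\kappa>C\ell$ in time $g(\ell)(|\mathcal F|+|U|)^{O(1)}$.

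**Theorem 2.** *Consider pairs of distinct data strings of length at most $n$, in either presentation.*

1. *Under ETH, $EFsim$ cannot be computed in time $n^{o(\log n)}$.*
2. *Unless $\mathrm{FPT}=\mathrm W[1]$, $EFsim$ cannot be approximated within any constant factor in polynomial time.*

*Proof.* For the first claim, we use the standard reduction by groups of variables [14]. Split the variables of a 3-CNF formula into $\ell=\lceil\sqrt\nu\rceil$ groups of size at most $\ell$. The elements are the groups and the clauses. Each assignment to a group gives a set, which contains that group and the clauses the assignment satisfies. Every cover has at least $\ell$ sets, and a cover with $\ell$ sets exists exactly when the formula is satisfiable.

Take five disjoint copies of this instance. Then $\kappa=5\ell$ if the formula is satisfiable, and $\kappa\geq5\ell+5$ otherwise. With $R=5\ell+4$, Lemma 7 produces strings in time $2^{O(\sqrt\nu)}$ such that $EFsim(u,v)\leq R$ exactly when the formula is satisfiable. Time $n^{o(\log n)}$ would therefore give time $2^{o(\nu)}$ for 3-SAT.

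For the second claim, suppose that an algorithm returns a value between $EFsim$ and $C\cdot EFsim$, where $C$ is an integer. The case $\kappa=1$ can be checked directly. Otherwise, apply Lemma 7 with $R=C(\ell+4)\leq5C\ell$. The returned value is at most $R$ if $\kappa\leq\ell$, and it exceeds $R$ if $\kappa>5C\ell$. The total time is $2^{O(\ell)}$ times a polynomial, contrary to the cited theorem. ∎

## 5 The Algorithm and Its Analysis

Call a structure *injective* if each of its binary relations is the graph of a partial injection. In this section, we solve the problem in polynomial time for injective structures. The vocabulary may be part of the input.

An *address* $\alpha$ is a word over the binary relation symbols and their inverses. Following it from an element $a$ leads to at most one element $a\alpha$. The distance $d(a,a')$ is the least length of an address with $a'=a\alpha$, or $\infty$ if there is none. If $|\alpha|\leq2^j$, repeated halving gives a formula $\delta_\alpha(x,y)$ of rank at most $j$ and size $O(|\alpha|+1)$ that expresses $y=x\alpha$.

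Fix disjoint injective structures $u,v$ with $n$ elements in total. We compare pairs of elements, each pair taken from one of these structures.

**Definition 5 (Local Types).** We write $(a_1,a_2)\approx_0(b_1,b_2)$ if the pairs satisfy the same atomic formulas without constants. We write $(a_1,a_2)\approx_{j+1}(b_1,b_2)$ if the following holds for all $i,i'\in\{1,2\}$ and $|\alpha|\leq2^j$: either $a_i\alpha$ and $b_i\alpha$ are both undefined, or both are defined and
$$(a_i\alpha,a_{i'})\approx_j(b_i\alpha,b_{i'}).$$
We abbreviate $(a,a)\approx_j(b,b)$ by $a\approx_jb$, and call the resulting classes of elements *$j$-types*. Tuples $\bar a,\bar b$ are *$j$-good* if $(a_i,a_{i'})\approx_j(b_i,b_{i'})$ for all $i,i'$.

Each $\approx_j$ is an equivalence relation, and it is preserved when coordinates are exchanged or repeated on both sides. Taking $\alpha$ empty shows that $\approx_{j+1}$ refines $\approx_j$.

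**Lemma 8.**

1. *If $(a,a')\approx_j(b,b')$ and $|\alpha|\leq2^j$, then $a'=a\alpha$ if and only if $b'=b\alpha$.*
2. *If $a\approx_jb$, $a'\approx_jb'$, and both $d(a,a')$ and $d(b,b')$ exceed $2^j$, then $(a,a')\approx_j(b,b')$.*
3. *If $\bar a,\bar b$ are $(j+1)$-good, then $a_i\alpha\mapsto b_i\alpha$, for $|\alpha|\leq2^j$, is a bijection between their neighbourhoods of radius $2^j$. Appending an element and its image gives $j$-good tuples. In particular, the bijection preserves $j$-types.*
4. *For $j\leq n$, one can compute $\approx_j$ in polynomial time, together with a formula of rank at most $j$ separating any two inequivalent pairs.*

*Proof.* Parts 1, 2 and 4 are immediate for $j=0$, and we give the step from $j$ to $j+1$.

For part 1, write $\alpha=\beta\gamma$ with $|\beta|,|\gamma|\leq2^j$. If $a'=a\alpha$, then $(a\beta,a')\approx_j(b\beta,b')$, so $b'=b\beta\gamma$ by induction. The converse is symmetric.

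For part 2, let $|\alpha|\leq2^j$. Since $a\approx_{j+1}b$, the elements $a\alpha$ and $b\alpha$ are both undefined or satisfy $(a\alpha,a)\approx_j(b\alpha,b)$. In the latter case, $d(a\alpha,a')$ and $d(b\alpha,b')$ exceed $2^j$, so $(a\alpha,a')\approx_j(b\alpha,b')$ by induction. Addresses from $a'$ and $b'$ are handled in the same way.

For part 3, the extended tuples are $j$-good by definition. By part 1, for $|\alpha|,|\beta|\leq2^j$, we have $a_i\alpha=a_{i'}\beta$ exactly when $b_i\alpha=b_{i'}\beta$. So the map is well defined and injective. It is onto because the same addresses are defined on both sides.

For part 4, use breadth-first search on the pairs $(a_i\alpha,b_i\alpha)$, allowing the value "undefined". This finds a shortest address for every reachable pair, of length at most $(n+1)^2$, so the definition can be tested in polynomial time. A violation gives a separating formula $\exists y\,\delta_\alpha(x_i,y)$ or $\exists y(\delta_\alpha(x_i,y)\wedge\psi(y,x_{i'}))$, where $\psi$ comes from level $j$. Each level adds $O(n^2)$ symbols. ∎

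For a set $Y$ of elements of one structure, let $cov_j(Y)$ be the least number of centres such that every element of $Y$ is within distance $2^j$ of a centre or a constant. This number plays the role of the free scattering of [13, 16].

A *deficit* is a triple $(j,\tau,w)$, where $w\in\{u,v\}$ and the $j$-type $\tau$ has fewer elements in $w$ than in the other structure. Its *cost* is $j+1+cov_j(\tau\cap w)$. Let $r_0$ be the least $j$ for which the tuples of constants of $u$ and $v$ are not $j$-good, or $\infty$ if there is none.

**Theorem 3.** *For non-isomorphic injective structures $u,v$, the value $EFsim(u,v)$ is the minimum of $r_0$ and the costs of all deficits.*

*Proof.* If $r_0$ is finite, substitute constants in the separating formula constructed in Lemma 8(4). That construction is valid at every level, and it gives a distinguishing sentence of rank at most $r_0$.

Let $(j,\tau,w)$ be a deficit and $s=cov_j(\tau\cap w)$. A conjunction $\chi_\tau(x)$ of at most $n$ separating formulas of rank at most $j$, or their negations, defines $\tau$ in both structures. Name the centres of a minimum cover $z_1,\dots,z_s$. For each $e\in\tau\cap w$, choose a nearest centre or constant $t_e$ and a shortest address $\alpha_e$ from it to $e$. The sentence
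$$\exists z_1\dots\exists z_s\,\forall x\Big(\chi_\tau(x)\to\bigvee_{e\in\tau\cap w}\delta_{\alpha_e}(t_e,x)\Big)\tag{1}$$
holds in $w$, and its rank is at most the cost. In an injective structure, it implies that at most $|\tau\cap w|$ elements satisfy $\chi_\tau$. So it fails in the other structure.

For the converse, we use a counting argument in the style of Hanf's theorem [7]. Let $r$ be smaller than $r_0$ and than every cost. With $t$ rounds left in $\mathcal G_r(u,v)$, the Duplicator keeps the tuples of constants and chosen elements $t$-good.

Suppose that $j+1$ rounds are left and that the Spoiler plays an element $a$ of $j$-type $\tau$. If $a$ is within distance $2^j$ of the current tuple, she answers by Lemma 8(3). Otherwise, she looks for an element of $\tau$ in the other structure $w$ at distance greater than $2^j$ from the tuple there. By Lemma 8(2), any such element preserves the invariant.

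Suppose that there is none. Then the $r-j-1$ elements already chosen show that $cov_j(\tau\cap w)\leq r-j-1$. Moreover, Lemma 8(3) maps $\tau\cap w$ injectively to elements of $\tau$, other than $a$, in the Spoiler's structure. Thus $(j,\tau,w)$ is a deficit of cost at most $r$, a contradiction. Finally, $0$-good tuples define a partial isomorphism. ∎

Computing $cov_j$ is a covering problem that we cannot expect to solve in general. However, only easy instances are needed. Given a deficit $(j,\tau,w)$, discard the elements of $\tau\cap w$ within distance $2^j$ of a constant. Join two remaining elements if their distance is at most $2^{j+1}$, and call the connected components *clusters*. A ball of radius $2^j$ meets at most one cluster, so the clusters can be covered independently.

**Lemma 9.** *Among the deficits of minimum cost, choose one with $j$ as large as possible. Each of its clusters can be covered by at most four balls of radius $2^j$.*

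*Proof.* Suppose that a minimum cover uses at least five balls for some cluster. Join two of their centres if their distance is at most $4\cdot2^j$. This graph is connected, because the cluster is connected and meets every one of these balls. It therefore contains a tree with five vertices, and such a tree has radius at most two.

The five corresponding balls lie in one ball of radius $9\cdot2^j\leq2^{j+4}$. Hence
$$cov_{j+4}(\tau\cap w)\leq cov_j(\tau\cap w)-4.$$
The type $\tau$ is a disjoint union of $(j+4)$-types. One of them, say $\tau'$, has fewer elements in $w$ than in the other structure. The deficit $(j+4,\tau',w)$ has no greater cost, contrary to the choice of $j$. ∎

**Algorithm 1.** The input is a sample $S=(P,N)$ of injective structures.

1. For each $u\in P$ and $v\in N$, do the following.
   - Compute $\approx_j$ and its separating formulas for all $j\leq n$.
   - If $r_0\leq n$, record the corresponding sentence.
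   - For each deficit with $j<n$, try all sets of at most four centres for each cluster. If every cluster can be covered in this way, choose a smallest cover of each and record sentence (1).
   - If nothing was recorded, report that no consistent sentence exists. Otherwise, let $\varphi_{u,v}$ be a recorded sentence of least rank, negated if necessary so that it holds in $u$.
2. As in [16], return $\varphi_S=\bigvee_{u\in P}\bigwedge_{v\in N}\varphi_{u,v}$.

**Theorem 4.** *On a sample of injective structures, Algorithm 1 runs in polynomial time. It returns a consistent sentence of minimal quantifier rank whenever a consistent sentence exists.*

*Proof.* For each pair $u,v$, the algorithm examines $O(n^2)$ deficits. Each has at most $n$ clusters, with $O(n^4)$ candidate covers per cluster. Together with Lemma 8(4), this gives polynomial time.

Every recorded sentence distinguishes $u$ and $v$. If they are not isomorphic, then $EFsim(u,v)\leq n$. By Theorem 3 and Lemma 9, a sentence of exactly that rank is recorded. Hence $\varphi_S$ is consistent, and its rank is the largest $EFsim(u,v)$ over $u\in P$ and $v\in N$. Any consistent sentence distinguishes all these pairs, so its rank cannot be smaller. ∎

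## 6 Conclusions and Future Work

The polynomial-time result of [16] extends from one successor relation to any number of partial injections. It does not extend to a successor together with an equivalence relation, or together with one unrestricted function. In these two cases, the worst-case size of a shortest consistent sentence of minimal rank is $n^{\Theta(\log n)}$.

Our hard strings repeat some symbols many times. If every symbol occurs at most twice, then $\sim$ is the union of equality and a partial injection, so Theorem 4 applies. We leave open the case in which every symbol occurs at most three times. It also remains to determine the largest factor that can replace $2-\varepsilon$ in Theorem 1, and whether the lower bound holds when the linear order is available.
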